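\documentclass[12pt,reqno]{amsart}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[margin=1in]{geometry}

\newcommand{\R}{\mathbb R}
\newcommand{\cK}{\mathcal K}
\newcommand{\cP}{\mathcal P}
\newcommand{\cV}{\mathcal V}
\newcommand{\cH}{\mathcal H}
\newcommand{\cA}{\mathcal A}
\newcommand{\cC}{\mathcal C}
\newcommand{\al}{\alpha}
\newcommand{\ep}{\varepsilon}
\newcommand{\ga}{\gamma}
\newcommand{\ka}{\kappa}
\newcommand{\la}{\lambda}
\newcommand{\si}{\sigma}
\DeclareMathOperator{\KL}{KL}
\DeclareMathOperator{\osc}{osc}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{hypothesis}[theorem]{Hypothesis}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{notation}[theorem]{Notation}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\begin{document}

\title[H\"older relaxed controls and the rough HJB equation]{H\"older Relaxed Controls and the Rough HJB Equation: Sharp Rates, and a Threshold for Entropic Rewards}
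\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study relaxed control of a differential equation driven by an $\al$-H\"older rough path, $\al\in(0,1)$. Controls are required to be $\ep$-H\"older in Wasserstein distance, with constant $L$. The resulting value was stated by Chakraborty, Honnappa and Tindel to solve a rough Hamilton-Jacobi-Bellman (HJB) equation. We show that this can fail for every $\ep$ and $L$, and we estimate the gap between the value and the solution. For bounded Lipschitz data and a Lipschitz connected set of measures, we find the optimal worst-case rate in $L$, both for general and for concave rewards. For smooth bounded data and a relative entropy reward whose reference measure satisfies a transport inequality, the gap is zero when $\ep\le\al$ and $L$ is large. In this entropic setting we classify all problems driven by a fractional Brownian motion of any Hurst index $H$. Almost surely, the gap is eventually zero if $\ep<H$ or if an explicit Lie bracket degeneracy occurs. Otherwise its logarithm is of order $-L^2$ for $\ep=H$, and it is of exact order $L^{-2H/(\ep-H)}$ for $\ep>H$.
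\end{abstract}

\maketitle

\section{Introduction}

This note is about the link between pathwise relaxed control and HJB equations in a rough environment. Let $\zeta$ be an $\al$-H\"older rough path, and let $\cK$ be a set of probability measures on an action space $U$. A relaxed control is a path $\ga$ with values in $\cK$. It steers the state
\begin{equation}\label{eq:rde}
x_t=y+\int_s^t\int_U b(\tau,x_\tau,a)\,\ga_\tau(da)\,d\tau+\int_s^t\si(\tau,x_\tau)\,d\zeta_\tau
\end{equation}
and earns the reward
\[
J_{s,y}(\ga)=\int_s^T F(t,x_t,\ga_t)\,dt+G(x_T).
\]
The associated rough HJB equation is
\begin{equation}\label{eq:hjb}
dv+\sup_{\mu\in\cK}\Big\{\nabla v\cdot\int_U b(t,y,a)\,\mu(da)+F(t,y,\mu)\Big\}\,dt+\nabla v\cdot\si(t,y)\,d\zeta_t=0,
\quad v(T,\cdot)=G.
\end{equation}
For $\ep\in(0,1]$ and $L>0$, let $V^{\ep,L}(s,y)$ be the supremum of $J_{s,y}$ over the class
\[
\cV^{\ep,L}=\big\{\ga:[s,T]\to\cK;\ W_2(\ga_t,\ga_u)\le L|u-t|^\ep\big\}.
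\]
The main theorem of Chakraborty, Honnappa and Tindel \cite[Theorems 4.14 and 4.22]{CHT}, restated in \cite[Theorem 2.27]{ACHT}, concerns $\al>1/3$ and a compact $\cK$. It asserts that $V^{\ep,L}$ is the unique rough viscosity solution of \eqref{eq:hjb}, for any $\ep$ and $L$. The motivating rewards contain an entropy term, as in the reinforcement learning model of \cite{WZZ}.

The corresponding statement for the value $V$ over all measurable controls is well established. See \cite{CFO,DFG}, and \cite{FLZ} for rough stochastic dynamics. A revised version \cite{CHT2} of \cite{CHT} also moves to measurable controls, and obtains a measurable optimizer for concave rewards. The class $\cV^{\ep,L}$ behaves differently. It is not stable under concatenation, which the proof of dynamic programming in \cite[Proposition 4.6]{CHT} requires. That H\"older bounds obstruct dynamic programming was already observed in \cite[Remark 11]{DFG}. To our knowledge, it has not been determined when the assertion on $V^{\ep,L}$ is true, nor how large the gap $V-V^{\ep,L}$ is when it is not. We obtain the following answers, for every $\al\in(0,1)$.

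\begin{enumerate}[wide,labelindent=0pt,label=\textnormal{(\roman*)}]
\setlength\itemsep{.08in}
\item \emph{General rewards.} Suppose that the data are bounded, Lipschitz in space and $\al$-H\"older in time, that $\si$ is regular enough, and that $\cK$ is Lipschitz connected. Then $0\le V-V^{\ep,L}\le CL^{-\ka_1}$. If $\cK$ is convex and $F$ is concave in $\mu$, the exponent improves to $\ka_2$ (Theorem \ref{thm:rate}). Here
\begin{equation}\label{eq:kappa}
\ka_1=\frac{\al}{\ep(1+\al)},\qquad \ka_2=\frac{\al}{\ep+\al(\ep-\frac12)_+}.
\end{equation}
Both exponents are optimal over bounded sets of rough paths (Proposition \ref{prop:sharp}). The examples satisfy all the hypotheses of \cite{CHT}, so the assertion above can fail for each pair $(\ep,L)$.

\item \emph{Entropic rewards.} Suppose that the data are smooth and bounded, and that $F$ contains a relative entropy whose reference measure satisfies a transport inequality. Suppose also that $\cK$ contains the relevant Gibbs measures (Hypothesis \ref{hyp:ent}). Then the assertion of \cite{CHT} is true for $\ep\le\al$ and large $L$. For $\ep>\al$ the gap is $O(L^{-2\al/(\ep-\al)})$ (Theorem \ref{thm:ent}).

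\item \emph{Classification for fractional noise.} In the setting of (ii), let $\zeta$ lift a typical fractional Brownian path of Hurst index $H\in(0,1)$. Call $(s,y)$ \emph{flat} if the functions $p\cdot[\si^k,b]+\si^k\cdot\nabla r$ do not depend on the action along some optimal trajectory. Here $p$ is the adjoint state and $r$ is the reward without entropy. At a flat point the gap is zero for large $L$. At every other point with $s<T$, for large $L$,
\[
V-V^{\ep,L}\quad
\begin{cases}
=0 &\text{if }\ep<H,\\
\in[e^{-CL^2},e^{-cL^2}] &\text{if }\ep=H,\\
\asymp L^{-2H/(\ep-H)} &\text{if }\ep>H.
\end{cases}
\]
Thus $V^{\ep,L}$ solves \eqref{eq:hjb} for some $L$ if and only if $\ep<H$ or all points are flat. This is our main result, Theorem \ref{thm:main}.
\end{enumerate}

We assume more time regularity of the coefficients than \cite{CHT} does, as well as a Lipschitz terminal reward. On the other hand, we never assume that $J$ is concave or that the optimizer is unique.

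Restrictions on the speed of a control have a long history without rough noise. Lipschitz controls were studied by Barron, Evans and Jensen \cite{BEJ}. Rates for piecewise constant controls of diffusions are given in \cite{JPR,RSZ}, and \cite{RSZ} derives them from the time regularity of the optimizer. Our general rate starts from the classical chattering construction. The Gibbs form of optimal policies in a rough environment appears in \cite{ACHT}.

The lower bounds in (iii) combine two facts. First, the loss of any control dominates its relative entropy with respect to its own Gibbs response. This is a non-concave relative of the entropy inequalities of \cite{Chizat,NWS}, and we prove it by a conditional gradient step. Second, at a point which is not flat, the Gibbs response of a nearly optimal control is as rough as the noise, however regular the control is. At flat points we use the idea of true roughness from \cite{FS}.

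Section \ref{sec:rough} collects facts on rough flows. Section \ref{sec:hjb} treats the HJB equation and general rewards. Entropic rewards are studied in Section \ref{sec:ent}, and fractional noise in Section \ref{sec:fbm}.

\begin{notation}
We write $\delta f_{tu}=f_u-f_t$. For probability measures, $\|\mu-\nu\|$ is the total variation norm and $\KL(\mu|\nu)$ is the relative entropy. Replacing an action by a measure means integration, as in $b(t,x,\mu)=\int b(t,x,a)\mu(da)$. Constants $c,C>0$ may depend on the data, $\ep$ and $\zeta$. Unless stated otherwise, they do not depend on $(s,y)$, on the control or on $L$.
\end{notation}

\section{Rough Path Notions}\label{sec:rough}

\subsection{Rough flows}
The following assumption is in force throughout.

\begin{hypothesis}\label{hyp:dyn}
Let $\al\in(0,1)$ and $N=\lfloor1/\al\rfloor$. The signal $\zeta$ is a weakly geometric $\al$-H\"older rough path over $\R^d$, with iterated integrals $\zeta^I_{tu}$ indexed by words of length $|I|\le N$. The fields $\si^1,\dots,\si^d$ are of class $\cC_b^3$ on $[0,T]\times\R^m$ if $\al>1/3$, and of class $\cC_b^{N+2}$ otherwise. The set $U$ is closed in a Euclidean space. The drift $b$ is bounded and Borel, and
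\[
|b(t,x,a)-b(t',x',a)|\le C(|t-t'|^\al+|x-x'|).
\]
\end{hypothesis}

Let $\phi_{tu}$ be the flow of $dx=\si(t,x)\,d\zeta$ from time $t$ to time $u$, and set $\phi_t=\phi_{0t}$. We use the following facts from \cite[Chapters 10 and 11]{FV}, applied to the driver $(t,\zeta_t)$. If $\si\in\cC_b^{N+k}$ with $k\ge1$, then $\phi_{tu}$ is a $\cC^k$ diffeomorphism. The derivatives of orders $1$ to $k$ of $\phi_{tu}$ and of its inverse are bounded and jointly continuous. Moreover,
\begin{equation}\label{eq:flow}
|\phi_{tu}(y)-y|+|\nabla\phi_{tu}(y)-\mathrm{Id}|\le C|u-t|^\al .
\end{equation}
These bounds depend on $\zeta$ only through a bound on its rough path norm.

\subsection{Equations with a relaxed drift}
Let $\ga:[s,T]\to\cP(U)$ be Borel. In Davie's formulation, a solution of \eqref{eq:rde} is a continuous path starting at $y$ such that, uniformly in $t<u$,
\[
x_u=\phi_{tu}(x_t)+\int_t^u b(\tau,x_\tau,\ga_\tau)\,d\tau+o(u-t).
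\]
By applying the $\cC^1$ map $\phi_u^{-1}$, we see that this holds if and only if $z_t=\phi_t^{-1}(x_t)$ solves
\begin{equation}\label{eq:ode}
\dot z_t=B(t,z_t,\ga_t),\qquad B(t,z,a)=(\nabla\phi_t(z))^{-1}b(t,\phi_t(z),a).
\end{equation}

\begin{proposition}\label{prop:rde}
Equation \eqref{eq:rde} has a unique solution. It is Lipschitz in $y$, uniformly in time and in $\ga$. In addition $|\delta x_{tu}|\le C|u-t|^\al$, and
\begin{equation}\label{eq:frozen}
x_u=\phi_{tu}(x_t)+\int_t^u b(t,x_t,\ga_\tau)\,d\tau+O(|u-t|^{1+\al}).
\end{equation}
\end{proposition}

\begin{proof}
If $\si\in\cC_b^{N+2}$, then $B$ is bounded and Lipschitz in $z$, which gives the first two claims. For $\al>1/3$ and $\si\in\cC_b^3$, these claims are the theorem on equations with controlled drift in \cite[Theorem 26]{DFG}. To apply it, add time to the state and regard the field $b(t,\cdot,\ga_t)$ as the control. Finally, \eqref{eq:ode} gives
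\[
x_u-\phi_{tu}(x_t)=\phi_u(z_u)-\phi_u(z_t)=\int_t^u\nabla\phi_{\tau u}(x_\tau)\,b(\tau,x_\tau,\ga_\tau)\,d\tau .
\]
Together with \eqref{eq:flow}, this yields the H\"older bound and then \eqref{eq:frozen}.
\end{proof}

\section{The HJB Equation and General Rewards}\label{sec:hjb}

\subsection{Pathwise control setting}

\begin{hypothesis}\label{hyp:F}
The set $\cK\subset\cP_2(U)$ is Borel and nonempty. The function $F:[0,T]\times\R^m\times\cK\to\R$ is Borel and bounded above, and $F(\cdot,\cdot,\mu)$ is bounded for at least one $\mu$. For all $\mu\in\cK$,
\[
|F(t,x,\mu)-F(t',x',\mu)|\le C(|t-t'|^\al+|x-x'|).
\]
The function $G$ is bounded and Lipschitz.
\end{hypothesis}

Let $V(s,y)$ be the supremum of $J_{s,y}$ over Borel paths in $\cK$. It is bounded, and it is Lipschitz in $y$ by Proposition \ref{prop:rde}. Borel controls can be restricted and concatenated, so
\begin{equation}\label{eq:dpp}
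V(s,y)=\sup_\ga\Big\{\int_s^uF(t,x_t,\ga_t)\,dt+V(u,x_u)\Big\},\qquad s\le u\le T.
\end{equation}
For any function $v$, put $\hat v(t,z)=v(t,\phi_t(z))$. By \eqref{eq:ode} and \eqref{eq:dpp}, $\hat V$ is Lipschitz in $(t,z)$.

\subsection{Viscosity solutions}
Define
\[
\hat\cH(t,z,\xi)=\sup_{\mu\in\cK}\{\xi\cdot B(t,z,\mu)+F(t,\phi_t(z),\mu)\}.
\]
This function is continuous, and uniformly Lipschitz in $\xi$.

\begin{definition}\label{def:visc}
A bounded upper semicontinuous function $v$ is a rough viscosity subsolution of \eqref{eq:hjb} if $v(T,\cdot)\le G$ and
\[
\partial_t\psi(t,z)+\hat\cH(t,z,\nabla\psi(t,z))\ge0
\]
whenever $\psi$ is smooth and $\hat v-\psi$ has a local maximum at $(t,z)\in[0,T)\times\R^m$. Supersolutions are defined with lower semicontinuity, local minima and reversed inequalities. A solution is both a subsolution and a supersolution.
\end{definition}

The functions $\psi_t\circ\phi_t^{-1}$ are rough test functions in the sense of \cite{CHT}, and the inequalities above are the ones used there \cite[Propositions 4.20 and 4.21]{CHT}. We do not require $v$ to be a controlled path. The next statement is a variant of known results \cite{CFO,DFG,CHT2}. We prove it in the form we need.

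\begin{proposition}\label{prop:hjb}
Under Hypotheses \ref{hyp:dyn} and \ref{hyp:F}, $V$ is the unique rough viscosity solution of \eqref{eq:hjb}. Hence $V^{\ep,L}$ is a solution if and only if $V^{\ep,L}=V$.
\end{proposition}

\begin{proof}
\emph{Step 1: Existence.} Let $\psi$ be smooth and start \eqref{eq:ode} at $(t,z)$. Freezing the coefficients at $(t,z)$ produces an error $o(h)$ on $[t,t+h]$, uniformly in the control. Therefore
\[
\sup_\ga\Big\{\int_t^{t+h}F(\tau,x_\tau,\ga_\tau)\,d\tau+\psi(t+h,z_{t+h})-\psi(t,z)\Big\}
=h\big(\partial_t\psi+\hat\cH(t,z,\nabla\psi)\big)+o(h).
\]
Both viscosity inequalities now follow from \eqref{eq:dpp}.

\emph{Step 2: Comparison.} Let $v$ be a subsolution with $v>V$ somewhere, and write $\langle z\rangle=(1+|z|^2)^{1/2}$. For small $\theta,\vartheta>0$, the maximum of
\[
\hat v(t,z)-\hat V(t',z')-\frac{|t-t'|^2+|z-z'|^2}{2\eta}-\theta(T-t)-\vartheta\langle z\rangle
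\]
has a positive lower bound independent of $\eta$. As $\eta\to0$ the maximizers stay in a compact set. Since $\hat V$ is Lipschitz, they satisfy $|t-t'|+|z-z'|\le C\eta$. They cannot accumulate at time $T$, by semicontinuity and the terminal condition. Subtracting the two viscosity inequalities gives
\[
\theta\le\hat\cH(t,z,\xi+\vartheta\nabla\langle z\rangle)-\hat\cH(t',z',\xi),\qquad \xi=(z-z')/\eta .
\]
Here $\xi$ is bounded, so letting $\eta\to0$ yields $\theta\le C\vartheta$. This is false for small $\vartheta$, hence $v\le V$. Exchanging the roles of the two functions shows that every supersolution is at least $V$.
\end{proof}

\subsection{Approximation by H\"older controls}
We call $\cK$ \emph{Lipschitz connected} if, for some $\ell$, any two of its points are joined by a path $[0,1]\to\cK$ which is $\ell$-Lipschitz for $W_2$. The diameter of $\cK$ is then at most $\ell$. An example is $\cP(U)$ with $U$ convex and compact.

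\begin{theorem}\label{thm:rate}
Assume Hypotheses \ref{hyp:dyn} and \ref{hyp:F}. Let $F$ be bounded and $\cK$ be Lipschitz connected. Then, with the exponents \eqref{eq:kappa},
\[
0\le V-V^{\ep,L}\le CL^{-\ka_1}\qquad\text{on }[0,T]\times\R^m,\text{ for all }L\ge1 .
\]
If moreover $\cK$ is convex and $F$ is concave in $\mu$, then $\ka_1$ can be replaced by $\ka_2$. The constant $C$ depends on $\zeta$ only through a bound on its rough path norm.
\end{theorem}

\begin{proof}
Let $\ka$ be the relevant exponent. For $h\in(0,1]$ we construct a control with $V(s,y)-J_{s,y}(\ga)\le Ch^\al$ and with $\ep$-H\"older constant at most $C_1h^{-\al/\ka}$. This proves the claim for $L\ge C_1$. For smaller $L$ it follows from boundedness.

Set $t_j=s+jh$ for $0\le j\le j_*=\lfloor(T-s)/h\rfloor$, and $\varphi_j=\phi_{t_jt_{j+1}}$. On $[t_{j_*},T]$ we keep the control constant. By \eqref{eq:frozen}, this loses at most $Ch$.

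\emph{Step 1: One time step.} Given $j<j_*$ and $y'\in\R^m$, take a control which is $h^2$-optimal in \eqref{eq:dpp} on $[t_j,t_{j+1}]$. The time average of $(b,F)(t_j,y',\ga_t)\in\R^{m+1}$ lies in the convex hull of its values. Carath\'eodory's theorem and \eqref{eq:frozen} thus give $\mu^1,\dots,\mu^{m+2}\in\cK$ and convex weights $\theta_i$ such that
\begin{equation}\label{eq:step}
V(t_j,y')\le h\sum_i\theta_iF(t_j,y',\mu^i)+V\Big(t_{j+1},\varphi_j(y')+h\sum_i\theta_ib(t_j,y',\mu^i)\Big)+Ch^{1+\al}.
\end{equation}

\emph{Step 2: General rewards.} Choose $\ga_s\in\cK$ arbitrarily. Once $\ga$ is defined up to $t_j$, apply \eqref{eq:step} with $y'=x_{t_j}$. Let $\ga$ visit $\mu^1,\dots,\mu^{m+2}$ in turn. It reaches $\mu^i$ along a connecting path in time $h^{1+\al}/(m+2)$, and stays there for time $\theta_i(h-h^{1+\al})$. By \eqref{eq:frozen} and \eqref{eq:step},
\[
V(t_j,x_{t_j})\le\int_{t_j}^{t_{j+1}}F(t,x_t,\ga_t)\,dt+V(t_{j+1},x_{t_{j+1}})+Ch^{1+\al}.
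\]
Summing over $j$ bounds the loss by $Ch^\al$. Also
\[
W_2(\ga_t,\ga_u)\le C\min(1,h^{-1-\al}|u-t|)\le Ch^{-\ep(1+\al)}|u-t|^\ep .
\]

\emph{Step 3: Concave rewards.} We now move only a small part of the mass at a time. Let $n=\lceil h^{-\al}\rceil$ and choose $\ga_s=\mu_{-1}\in\cK$. Suppose that $\ga$ is defined up to $t_j$, with $\ga_{t_j}=\mu_{j-1}$. Apply \eqref{eq:step} at the shifted point
\[
y_j=x_{t_j}+\tfrac h2\,b(t_j,x_{t_j},\mu_{j-1}),
\]
and set $\mu_j=\sum_i\theta_i\mu^i$. Let $\Gamma$ be a connecting path from $\mu_{j-1}$ to $\mu_j$, extended by constants to $\R$. Define
\[
\ga_t=\frac1n\sum_{i=0}^{n-1}\Gamma\Big(\frac{n(t-t_j)}h-i\Big),\qquad t\in[t_j,t_{j+1}].
\]
In the time average of this mixture, $\mu_{j-1}$ and $\mu_j$ each have weight $(n-1)/(2n)$, and the mass in transit has weight $1/n$. By \eqref{eq:frozen} and concavity,
\begin{align*}
x_{t_{j+1}}&=\varphi_j(x_{t_j})+\tfrac h2\big[b(t_j,x_{t_j},\mu_{j-1})+b(t_j,x_{t_j},\mu_j)\big]+O(h^{1+\al}),\\
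\int_{t_j}^{t_{j+1}}F(t,x_t,\ga_t)\,dt&\ge\tfrac h2\big[F(t_j,y_j,\mu_{j-1})+F(t_j,y_j,\mu_j)\big]-Ch^{1+\al}.
\end{align*}
The first line and \eqref{eq:flow} give $y_{j+1}=\varphi_j(y_j)+h\,b(t_j,y_j,\mu_j)+O(h^{1+\al})$. Hence \eqref{eq:step} and concavity imply
\[
V(t_j,y_j)\le hF(t_j,y_j,\mu_j)+V(t_{j+1},y_{j+1})+Ch^{1+\al}.
\]
We sum these inequalities. Since $|y_j-x_{t_j}|\le Ch$ and $F(t_{j+1},y_{j+1},\mu_j)=F(t_j,y_j,\mu_j)+O(h^\al)$, the loss is again at most $Ch^\al$.

For $t,u$ in the same block, put $\rho=n|u-t|/h$ and $\ep'=\max(\ep,1/2)$. The arguments of $\Gamma$, truncated to $[0,1]$, have increments which sum to $\rho$ and are each at most $\min(\rho,1)$. Joint convexity of $W_2^2$ gives
\[
W_2(\ga_t,\ga_u)\le\ell\Big(\frac{\rho\min(\rho,1)}n\Big)^{1/2}\le\ell n^{-1/2}\rho^{\ep'}\le\ell n^{\ep'-1/2}h^{-\ep}|u-t|^\ep .
\]
Up to a factor $2$, the last bound extends to all $t,u$, by the triangle inequality and the bound on the diameter. Its constant is at most $C_1h^{-\al/\ka_2}$.
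\end{proof}

\subsection{Optimality of the exponents}

\begin{proposition}\label{prop:sharp}
Take $T=m=d=1$, $U=[-1,1]$, $\cK=\cP(U)$, $b=0$, $\si=1$ and $G=0$. With $r(x,a)=a\sin x+|a|-1$, set
\[
F_1(x,\mu)=r\Big(x,\int a\,\mu(da)\Big),\qquad F_2(x,\mu)=\int r(x,a)\,\mu(da).
\]
For $i\in\{1,2\}$ and every $L\ge1$, there is a smooth path $\zeta$ with $\al$-H\"older seminorm at most $2\pi$ such that the problem with reward $F_i$ satisfies
\[
V(0,0)-V^{\ep,L}(0,0)\ge cL^{-\ka_i}.
\]
Here $c>0$ depends only on $\al$ and $\ep$.
\end{proposition}

\begin{proof}
Let $h=1/j$ for an integer $j\ge2$. Put $\zeta_t=h^\al\sin(2\pi t/h)$ and $e_t=\operatorname{sign}\zeta_t$. Then $x=\zeta$ and $V(0,0)=\int_0^1|\sin\zeta_t|\,dt$. Let $\ga\in\cV^{\ep,L}$. For $i=1$, let $\nu_t$ be the Dirac mass at the mean of $\ga_t$. For $i=2$, let $\nu_t=\ga_t$. In both cases $\nu\in\cV^{\ep,L}$, and
\[
V(0,0)-J_{0,0}(\ga)=\int_0^1\!\!\int_U\big(|\sin\zeta_t|\,|a-e_t|+1-|a|\big)\,\nu_t(da)\,dt .
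\]
Suppose that this loss is at most $\eta h^\al$, where $\eta=1/40$. We show that $L\ge c_0h^{-\al/\ka_i}$. The proposition follows by taking the smallest $j\ge2$ for which this inequality fails.

\emph{Step 1: The control oscillates.} Let $\chi(a)$ be $2a$ truncated to $[-1,1]$. Set $f_t=\int\chi\,d\nu_t$ and $k_t=\int(1-|a|)\,\nu_t(da)$. The bound on the loss gives
\[
\int_0^1k_t\,dt\le\eta h^\al,\qquad\int_0^1|\sin(2\pi t/h)|\,|f_t-e_t|\,dt\le4\eta .
\]
Since $e_{t+h/2}=-e_t$, we obtain $\int_0^{1-h/2}|f_{t+h/2}-f_t|\,dt\ge3/\pi-8\eta\ge1/2$. Let $n$ be either $1$ or $\lceil h^{-\al}\rceil$, and put $\tau=h/(2n)$. Then
\begin{equation}\label{eq:osc}
n\int_0^{1-\tau}|f_{t+\tau}-f_t|\,dt\ge\frac12,\qquad n\int_0^1k_t\,dt\le2\eta .
\end{equation}

\emph{Step 2: The cost of oscillating.} Note that $\chi(a)=\chi(a')$ if $|a|>3/4$ and $|a-a'|<1/4$. Let $i=1$. If $L\tau^\ep<1/4$, then $|f_{t+\tau}-f_t|\le8k_t$, which contradicts \eqref{eq:osc}. Taking $n=\lceil h^{-\al}\rceil$ gives $L\ge c_0h^{-\ep(1+\al)}$.

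Let $i=2$. The same observation shows that
\[
|\chi(a)-\chi(a')|\le4|a-a'|\sqrt{1-|a|}+8|a-a'|^2 .
\]
Integrating against an optimal coupling gives $|f_{t+\tau}-f_t|\le4L\tau^\ep\sqrt{k_t}+8L^2\tau^{2\ep}$. By \eqref{eq:osc}, the number $X=\sqrt n\,L\tau^\ep$ satisfies $4X+8X^2\ge1/2$. Thus $X\ge1/10$, and $L\ge c\,n^{\ep-1/2}h^{-\ep}$. Choose $n=1$ if $\ep\le1/2$, and $n=\lceil h^{-\al}\rceil$ otherwise.
\end{proof}

\begin{remark}
Here $\cK$ is compact and $F_i$ is Lipschitz for $W_2$, so all the hypotheses of \cite{CHT} hold. The gap is nonincreasing in $L$. By Proposition \ref{prop:hjb}, for each $\ep$ and $L>0$ there is therefore a smooth signal for which $V^{\ep,L}$ does not solve \eqref{eq:hjb}.
\end{remark}

\section{Entropic Rewards}\label{sec:ent}

\subsection{Setting}
From now on $\pi\in\cP_2(U)$ is a reference measure, $\la>0$, and
\begin{equation}\label{eq:F}
F(t,x,\mu)=\int_Ur(t,x,a)\,\mu(da)-\la\KL(\mu|\pi).
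\end{equation}
For $w=(x,p)\in\R^{2m}$, define a potential and its Gibbs measure by
\[
q(t,w,a)=p\cdot b(t,x,a)+r(t,x,a),\qquad
g(t,w)(da)=\frac{e^{q(t,w,a)/\la}\,\pi(da)}{\int e^{q(t,w,\cdot)/\la}\,d\pi}.
\]

\begin{hypothesis}\label{hyp:ent}
The reward is given by \eqref{eq:F}, and the following conditions hold.
\begin{enumerate}[label=\textnormal{(\alph*)}]
\item The functions $\si,G,b,r$ are Borel, and smooth in $(t,x)$. They are bounded together with each of their $(t,x)$-derivatives, uniformly in $a$.
\item We have $W_2(f\pi,\pi)\le C_\pi\|f-1\|_\infty$ for every probability density $f$.
\item The Borel set $\cK\subset\cP_2(U)$ consists of measures of finite relative entropy. It contains $g(t,w)$ for all $(t,w)\in E=[0,T]\times\R^m\times[-R,R]^m$, with $R$ given by \eqref{eq:R} below.
\end{enumerate}
\end{hypothesis}

\begin{remark}
Hypothesis \ref{hyp:ent} implies Hypothesis \ref{hyp:F}. Condition (b) follows from Talagrand's inequality $W_2^2(\cdot,\pi)\le C\KL(\cdot|\pi)$. It thus holds for Gaussian laws and for the uniform law on a convex body \cite[Chapters 21 and 22]{Villani}. In the latter case, \eqref{eq:F} is the entropic reward of \cite[Remark 4.3]{CHT} up to a constant.

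In (c) one may take all measures of finite relative entropy in $\cP_2(U)$. If $b$ and $r$ are uniformly Lipschitz in $a$, one may also take the probability measures $\mu=e^\psi\pi$ with $\|\psi\|_\infty+\operatorname{Lip}\psi\le M$, for large $M$. This set is compact. The reward is $W_2$-Lipschitz on it, as \cite{CHT} requires, because $\KL(\mu|\pi)-\KL(\nu|\pi)\le\int\psi\,d(\mu-\nu)$.
\end{remark}

Put $Q(t,z,\xi,a)=\xi\cdot B(t,z,a)+r(t,\phi_t(z),a)$. Given $(s,y)$ and a Borel path $\ga$ in $\cP(U)$, define the adjoint state by
\begin{equation}\label{eq:adj}
\dot\xi_t=-\nabla_zQ(t,z_t,\xi_t,\ga_t),\qquad\xi_T=\nabla(G\circ\phi_T)(z_T).
\end{equation}
By Gronwall's lemma, $|\xi_t|\le R_0$ and $(z,\xi)$ is Lipschitz in time, uniformly in $(s,y,\ga)$. Set
\begin{equation}\label{eq:R}
\Phi_t(z,\xi)=\big(\phi_t(z),(\nabla\phi_t(z))^{-\top}\xi\big),\qquad R=R_0\sup_{t,z}|(\nabla\phi_t(z))^{-1}| .
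\end{equation}
The number $R$ does not depend on $\cK$. We write $w^\ga_t=(x_t,p_t)=\Phi_t(z_t,\xi_t)$, so that $q(t,w^\ga_t,a)=Q(t,z_t,\xi_t,a)$. The path $g^\ga_t=g(t,w^\ga_t)$ is the \emph{Gibbs response} of $\ga$.

\begin{lemma}\label{lem:gibbs}
Let $(t,w),(t',w')\in E$, with Gibbs measures $g,g'$. Then
\[
W_2(g,g')+\KL(g'|g)^{1/2}\le C\osc\big(q(t,w,\cdot)-q(t',w',\cdot)\big)\le C(|t-t'|+|w-w'|),
\]
where $\osc$ is the $\pi$-essential oscillation.
\end{lemma}

\begin{proof}
The densities $f,f'$ of $g,g'$ take values in a fixed interval $[c,1/c]$, and $\|f-f'\|_\infty$ is at most a constant times the oscillation. The entropy bound follows from $\KL(g'|g)\le\int(f'-f)^2f^{-1}d\pi$.

Suppose that $\|f-f'\|_\infty\le c$. Then $k=1+(f'-f)/c$ is a probability density, and $f'=ck+(f-c)$. Leaving the common mass $(f-c)\pi$ in place, we get
\[
W_2(g,g')\le\sqrt c\,W_2(k\pi,\pi)\le C_\pi c^{-1/2}\|f-f'\|_\infty .
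\]
The general case follows by subdividing the segment from $f$ to $f'$.
\end{proof}

\subsection{Bounds on the loss of a control}
Fix $(s,y)$, and write $J=J_{s,y}$ and $V=V(s,y)$. Let $\cA$ be the set of Borel paths in $\cP(U)$ with $\int_s^T\KL(\ga_t|\pi)\,dt<\infty$. Formula \eqref{eq:F} defines $J$ on all of $\cA$.

\begin{proposition}\label{prop:loss}
Under Hypothesis \ref{hyp:ent}, the following statements hold.
\begin{enumerate}[label=\textnormal{(\arabic*)}]
\item An optimal control exists. Every optimal control $\ga^*$ equals $g^{\ga^*}$ almost everywhere.
\item Every maximizing sequence $(\ga^n)$ has a subsequence along which $w^{\ga^n}\to w^{\ga^*}$ uniformly, for some optimal $\ga^*$.
\item For every $\ga\in\cA$ and every optimal $\ga^*$,
\begin{equation}\label{eq:loss}
c\int_s^T\KL(\ga_t|g^\ga_t)\,dt\le V-J(\ga)\le C\int_s^T\KL(\ga_t|\ga^*_t)\,dt .
\end{equation}
\end{enumerate}
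\end{proposition}

\begin{proof}
Let $\bar V=\sup_\cA J$. Controls outside $\cA$ have reward $-\infty$, so $V\le\bar V<\infty$.

\emph{Step 1: An expansion.} Take $\ga,\ga'\in\cA$ with trajectories $z,z'$, and let $\xi$ be the adjoint state of $\ga$. Set $Z=z'-z$ and $\rho=\int_s^T\|\ga'_t-\ga_t\|\,dt$. Gronwall's lemma gives $|Z_t|\le C\rho$. Since $Z_s=0$,
\[
G(x'_T)-G(x_T)=\xi_T\cdot Z_T+O(\rho^2)=\int_s^T(\xi_t\cdot\dot Z_t+\dot\xi_t\cdot Z_t)\,dt+O(\rho^2).
\]
Up to $O(\rho^2)$, the part of $J(\ga')-J(\ga)$ without entropy is therefore
\[
\int_s^T\big[Q(t,z'_t,\xi_t,\ga'_t)-Q(t,z_t,\xi_t,\ga_t)-\nabla_zQ(t,z_t,\xi_t,\ga_t)\cdot Z_t\big]\,dt .
\]
By Taylor's formula, the integrand is $\int q(t,w_t^\ga,\cdot)\,d(\ga'_t-\ga_t)+O(\rho^2+\rho\|\ga'_t-\ga_t\|)$. Moreover, $\int q(t,w^\ga_t,\cdot)\,d\mu-\la\KL(\mu|\pi)$ equals $-\la\KL(\mu|g_t^\ga)$ plus a term independent of $\mu$. Hence
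\begin{equation}\label{eq:exp}
J(\ga')-J(\ga)=\la\int_s^T\big[\KL(\ga_t|g^\ga_t)-\KL(\ga'_t|g^\ga_t)\big]\,dt+O(\rho^2).
\end{equation}

\emph{Step 2: Lower bound.} Take $\ga'=(1-\theta)\ga+\theta g^\ga$ with $\theta\in(0,1)$. Convexity of the entropy and Pinsker's inequality turn \eqref{eq:exp} into
\[
\bar V-J(\ga)\ge(\la\theta-C\theta^2)\int_s^T\KL(\ga_t|g^\ga_t)\,dt .
\]
A small fixed $\theta$ gives the lower bound in \eqref{eq:loss}, with $\bar V$ in place of $V$.

\emph{Step 3: Compactness.} Suppose that $J(\ga^n)\to\bar V$. The densities $f^n(t,a)$ of $\ga^n$ have bounded entropy, so they are uniformly integrable for $dt\otimes\pi$. Along a subsequence, they converge weakly in $L^1$ to the density of a path $\ga^*$ of probability measures. By the Arzel\`a-Ascoli theorem, we may also assume that $(z^n,\xi^n)$ converges uniformly.

The integrands in \eqref{eq:ode} and \eqref{eq:adj} then converge uniformly in $(t,a)$. Passing to the limit in the integral equations identifies the limit of $(z^n,\xi^n)$ as the state and adjoint state of $\ga^*$. The entropy is weakly lower semicontinuous, so $\ga^*\in\cA$ and $J(\ga^*)=\bar V$.

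\emph{Step 4: Conclusion.} By Step 2, every maximizer in $\cA$ agrees almost everywhere with its Gibbs response, which takes values in $\cK$. Thus $\bar V=V$, and (1) and (2) hold. For the upper bound in \eqref{eq:loss}, apply \eqref{eq:exp} to the pair $(\ga^*,\ga)$ and use Pinsker's inequality again.
\end{proof}

\subsection{Rough expansion of the state and its adjoint}
Introduce the vector fields
\[
X_k=\si^k\cdot\nabla_x-\big((\nabla\si^k)^\top p\big)\cdot\nabla_p .
\]
For a word $I=(i_1,\dots,i_j)$, set $X_I=X_{i_1}\cdots X_{i_j}$. Let $\beta=\min(2\al,1)$.

\begin{lemma}\label{lem:taylor}
Let $\Theta(t,w)$ be smooth, with each derivative of positive order bounded when $p$ stays bounded. For every control, $w=w^\ga$ satisfies
\begin{align}
\Theta(u,w_u)-\Theta(t,w_t)&=\sum_{1\le|I|\le N}X_I\Theta(t,w_t)\,\zeta^I_{tu}+O(|u-t|)\label{eq:full}\\
&=\sum_kX_k\Theta(t,w_t)\,\delta\zeta^k_{tu}+O(|u-t|^\beta).\label{eq:first}
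\end{align}
The constants depend on $\Theta$ only through finitely many of these bounds.
\end{lemma}

\begin{proof}
The equation for $\nabla\phi$ shows that $\Phi$ is the flow of $dw=\sum_kX_k\,d\zeta^k$. Thus $\tilde w_u=\Phi_u(z_t,\xi_t)$ solves this equation with $\tilde w_t=w_t$. Its $p$-component is bounded by $R$, so we may truncate the fields. Since $(z,\xi)$ is Lipschitz, $|w_u-\tilde w_u|\le C|u-t|$.

Append $u$ and $\Theta(u,\tilde w_u)$ to the state, with driver $(u,\zeta_u)$. The step-$N$ Euler expansion of this system has error $O(|u-t|^{(N+1)\al})$, by \cite[Corollary 10.15]{FV}. We have $(N+1)\al>1$, and each iterated integral involving time is $O(|u-t|)$. This proves \eqref{eq:full}, and \eqref{eq:first} follows.
\end{proof}

In particular,
\begin{equation}\label{eq:w}
|\delta w_{tu}|\le C|\delta\zeta_{tu}|+C|u-t|^\beta .
\end{equation}

\subsection{Validity of the HJB characterization}
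For a path $f$ on an interval, set
\[
M_L[f](t)=\sup_u\big(|\delta f_{tu}|-L|u-t|^\ep\big)\ge0 .
\]

\begin{theorem}\label{thm:ent}
Assume Hypotheses \ref{hyp:dyn} and \ref{hyp:ent}. There is $L_*$ such that the following holds on $[0,T]\times\R^m$ for $L\ge L_*$.
\begin{enumerate}[label=\textnormal{(\arabic*)}]
\item If $\ep\le\al$, then $V^{\ep,L}=V$. Hence $V^{\ep,L}$ is the unique rough viscosity solution of \eqref{eq:hjb}.
\item If $\ep>\al$, then $0\le V-V^{\ep,L}\le CL^{-2\al/(\ep-\al)}$.
\end{enumerate}
\end{theorem}

\begin{proof}
Let $\ga^*$ be optimal at $(s,y)$, and let $w=w^{\ga^*}$. Regularize each coordinate by
\[
\bar w^i_t=\inf_{u\in[s,T]}\big(w^i_u+cL|u-t|^\ep\big).
\]
This function is $\ep$-H\"older with constant $cL$. It lies between $\min w^i$ and $w^i_t$, and $w^i_t-\bar w^i_t\le M_{cL}[w](t)$. In particular $(t,\bar w_t)\in E$, so $\ga_t=g(t,\bar w_t)$ belongs to $\cK$. By Lemma \ref{lem:gibbs}, $\ga\in\cV^{\ep,L}$ if $c$ is small and $L$ is large. That lemma and \eqref{eq:loss} give
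\begin{equation}\label{eq:upper}
V(s,y)-V^{\ep,L}(s,y)\le C\int_s^TM_{cL}[w](t)^2\,dt .
\end{equation}
By \eqref{eq:w}, $M_{cL}[w]\le\sup_{0\le h\le T}(Ch^\al-cLh^\ep)$. This is zero for large $L$ if $\ep\le\al$, and is at most $CL^{-\al/(\ep-\al)}$ otherwise.
\end{proof}

\section{The Threshold for Fractional Noise}\label{sec:fbm}

Let $\zeta$ be a two-sided $d$-dimensional fractional Brownian motion of Hurst index $H\in(0,1)$. Fix $\al\in(H/2,H)$, so that $\beta>H$. Only the first level of the rough path enters the estimates below, so any weakly geometric $\al$-H\"older lift may be used. There is a canonical lift for $H>1/4$ \cite[Chapter 15]{FV}, and lifts exist for all $H$ by \cite{LV}.

\subsection{Sample path properties}
Set $h_n=2^{-n}$ and $\Delta_n(t)=\zeta_{t+h_n}-\zeta_t$. A \emph{rational interval} is a compact interval with distinct rational endpoints. The next properties are classical, see \cite{CKR} for the related Besov regularity. We include a short proof.

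\begin{lemma}\label{lem:paths}
There are $c_H>0$ and an event $\Omega_0$ of probability one on which the following holds for every rational interval $I$.
\begin{enumerate}[label=\textnormal{(\alph*)}]
\item $h_n^{-2H}\int_I\Delta_n\otimes\Delta_n\,dt\to|I|\,\mathrm{Id}$, and $\sup_nh_n^{-H}\|\Delta_n\|_{L^{2j}(I)}<\infty$ for all integers $j\ge1$.
\item There is $C$ such that $|\delta\zeta_{tu}|\le C|u-t|^H\sqrt{\log(2+|u-t|^{-1})}$ on $I$.
\item For each $e\in\mathbb Q^d$, we have $\max_Ie\cdot\Delta_n\ge c_H|e|\,h_n^H\sqrt n$ for all large $n$.
\end{enumerate}
\end{lemma}

\begin{proof}
The vectors $Y_t=h_n^{-H}\Delta_n(t)$ are standard Gaussian. Their cross covariance is $\varrho((u-t)/h_n)\,\mathrm{Id}$, where $|\varrho(\tau)|\le C(1+|\tau|)^{2H-2}$. For a polynomial $P$, the Hermite expansion bounds $|\operatorname{Cov}(P(Y_t),P(Y_u))|$ by $C|\varrho((u-t)/h_n)|$. Hence the variance of $\int_IP(Y_t)\,dt$ decays geometrically in $n$, and the Borel-Cantelli lemma gives (a). Item (b) is the usual Gaussian modulus of continuity.

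For (c), normalize $e$ and restrict $e\cdot Y_t$ to a grid of mesh $h_n$ in $I$. We obtain about $|I|2^n$ standard Gaussians, whose correlations are at most $\sup_{k\ge1}\varrho(k)<1$. By Sudakov's inequality \cite{LT}, their expected maximum is at least $2c_H\sqrt n$ for large $n$. By Gaussian concentration, the maximum is below $c_H\sqrt n$ with probability at most $e^{-c_H^2n/2}$. We conclude by Borel-Cantelli again.
\end{proof}

We now fix a path in $\Omega_0$. All remaining arguments are deterministic.

\begin{lemma}\label{lem:up}
Let $M_L=M_L[\zeta|_{[0,T]}]$, with $L$ large. If $\ep<H$, then $M_L=0$. If $\ep=H$, then $M_L\le e^{-cL^2}$. If $\ep>H$, then $\|M_L\|_{L^2(0,T)}\le CL^{-H/(\ep-H)}$.
\end{lemma}

\begin{proof}
The first claim follows from Lemma \ref{lem:paths}(b). For $\ep=H$, the same bound shows that only increments with $|u-t|\le e^{-cL^2}$ contribute. These are at most $C|u-t|^{H/2}$, which gives the second claim.

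Let $\ep>H$. Fix an integer $j$ with $2j>1/H$ and $(j-1)(\ep-H)>H$. Put $\omega_n(t)=\sup_{|u-t|\le h_n}|\delta\zeta_{tu}|$. The averages $m_k(t)=h_k^{-1}\int_t^{t+h_k}\zeta_\tau\,d\tau$ converge to $\zeta$, and they satisfy
\[
m_k'=h_k^{-1}\Delta_k,\qquad m_k(t)-m_{k+1}(t)=h_k^{-1}\int_t^{t+h_{k+1}}\Delta_{k+1}(\tau)\,d\tau .
\]
Telescoping and Jensen's inequality give
\[
\omega_n(t)\le\sum_{k\ge n}\Big(h_k^{-1}\int_{|\tau-t|\le2h_n}|\Delta_k(\tau)|^{2j}\,d\tau\Big)^{1/(2j)} .
\]
By Lemma \ref{lem:paths}(a), it follows that $\|\omega_n\|_{L^{2j}(0,T)}\le C\sum_{k\ge n}(h_n/h_k)^{1/(2j)}h_k^H\le Ch_n^H$.

Choose $n$ with $h_{n+1}<L^{-1/(\ep-H)}\le h_n$. Increments over times longer than $1$ do not contribute when $L$ is large. Hence
\[
M_L\le\omega_n+\sum_{k=0}^{n-1}(\omega_k-Lh_{k+1}^\ep)_+\le\omega_n+\sum_{k=0}^{n-1}\omega_k^j\,(Lh_{k+1}^\ep)^{1-j}.
\]
The $k$-th term has $L^2$ norm at most $Ch_n^H(h_k/h_n)^{H-(j-1)(\ep-H)}$. The sum of these bounds is at most $Ch_n^H$.
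\end{proof}

The converse estimate holds for any path which locally follows the noise.

\begin{lemma}\label{lem:low}
There is $\eta>0$ with the following property. Let $\ep\ge H$, let $I\subset[0,T]$ be a rational interval, and let $e\in\mathbb Q^d\setminus\{0\}$ and $C_0>0$. Suppose that $f,\tilde f:I\to\R$ and $A:I\to\R^d$ satisfy, for $t\le u$ in $I$,
\[
|\delta f_{tu}-A_t\cdot\delta\zeta_{tu}|\le C_0|u-t|^\beta,\qquad|A_t-e|\le\eta|e|,\qquad|\delta\tilde f_{tu}|\le C_0L|u-t|^\ep .
\]
Then, for $L\ge L_0$,
\[
\int_I|f-\tilde f|^2\,dt\ge
\begin{cases}
cL^{-2H/(\ep-H)}&\text{if }\ep>H,\\
e^{-CL^2}&\text{if }\ep=H.
\end{cases}
\]
The constants $c,C,L_0$ may depend on $I,e,C_0$, but not on $f,\tilde f,A$.
\end{lemma}

\begin{proof}
By Lemma \ref{lem:paths}(b), $|\Delta_n|\le C_1h_n^H\sqrt n$ on $[0,T]$ for $n\ge1$. Take $\eta=\min\{1/(2\sqrt d),c_H/(2C_1)\}$, and let $I'$ be the left half of $I$.

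\emph{Step 1: The case $\ep>H$.} By Lemma \ref{lem:paths}(a),
\[
\|A\cdot\Delta_n\|_{L^2(I')}\ge|e|\,|I'|^{1/2}h_n^H\big(1-\eta\sqrt d-o(1)\big).
\]
Since $\beta>H$, we get $\|f(\cdot+h_n)-f\|_{L^2(I')}\ge c_1h_n^H$ for large $n$. Therefore
\[
2\|f-\tilde f\|_{L^2(I)}\ge c_1h_n^H-C_0|I|^{1/2}Lh_n^\ep .
\]
Take the smallest $n$ for which the second term is at most half the first. Then $h_n\asymp L^{-1/(\ep-H)}$, and the claim follows.

\emph{Step 2: The case $\ep=H$.} By Lemma \ref{lem:paths}(c) and the choice of $\eta$, for every large $n$ there is $t\in I'$ with $\delta f_{t,t+h_n}\ge c_2h_n^H\sqrt n$. Take $n=\lceil(2C_0L/c_2)^2\rceil$. Then $|f-\tilde f|\ge C_0Lh_n^H/2$ at $t$ or at $t+h_n$.

The $\al$-H\"older seminorm of $f-\tilde f$ is at most $CL$. So half of this lower bound persists on a subinterval of $I$ of length $ch_n^{H/\al}$. The integral is thus at least $ch_n^{2H+H/\al}\ge e^{-CL^2}$.
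\end{proof}

\subsection{The classification}
With the Lie bracket $[\si^k,b]=(\nabla b)\si^k-(\nabla\si^k)b$, a direct computation gives
\begin{equation}\label{eq:D}
X_kq(t,x,p,a)=p\cdot[\si^k,b](t,x,a)+\si^k(t,x)\cdot\nabla r(t,x,a).
\end{equation}

\begin{definition}
A point $(s,y)\in[0,T)\times\R^m$ is \emph{flat} if it has an optimal control $\ga^*$ such that $a\mapsto X_kq(t,w^{\ga^*}_t,a)$ is $\pi$-almost everywhere constant, for all $t\in[s,T]$ and all $k$.
\end{definition}

\begin{theorem}\label{thm:main}
Let $H\in(0,1)$ and $\al\in(H/2,H)$. Fix a fractional Brownian path in $\Omega_0$ and any weakly geometric $\al$-H\"older lift of it. Assume Hypothesis \ref{hyp:ent}. For $\ep\in(0,1]$ and $s<T$, set $D(L)=V(s,y)-V^{\ep,L}(s,y)$. Then the following holds for all large $L$.
\begin{enumerate}[label=\textnormal{(\arabic*)}]
\item If $\ep<H$, or if $(s,y)$ is flat, then $D(L)=0$.
\item If $\ep=H$ and $(s,y)$ is not flat, then $e^{-CL^2}\le D(L)\le e^{-cL^2}$.
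\item If $\ep>H$ and $(s,y)$ is not flat, then
\[
cL^{-2H/(\ep-H)}\le D(L)\le CL^{-2H/(\ep-H)} .
\]
\end{enumerate}
Item \textnormal{(1)} and the upper bounds are uniform in $(s,y)$. In the lower bounds, the constants and the range of $L$ may depend on $(s,y)$.

Consequently, if $\ep<H$ or all points are flat, then $V^{\ep,L}$ is the unique rough viscosity solution of \eqref{eq:hjb} for all large $L$. Otherwise it is not a solution for any $L$.
\end{theorem}

\begin{proof}
\emph{Step 1: Upper bounds.} By \eqref{eq:w},
\[
M_L[w]\le C\,M_{L/(2C)}[\zeta]+\sup_{0\le h\le T}\big(Ch^\beta-\tfrac L2h^\ep\big).
\]
The last term vanishes for large $L$ if $\ep\le\beta$. Otherwise it is $O(L^{-\beta/(\ep-\beta)})$, which is $o(L^{-H/(\ep-H)})$ since $\beta>H$. Now \eqref{eq:upper} and Lemma \ref{lem:up} give both upper bounds, and also (1) for $\ep<H$.

\emph{Step 2: Flat points.} Let $\ga^*$ be as in the definition, and let $w=w^{\ga^*}$. We first claim that, for $\Lambda$ as in Lemma \ref{lem:taylor},
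\begin{equation}\label{eq:vanish}
\Lambda(t,w_t)=0\text{ on }[s,T]\quad\Longrightarrow\quad X_k\Lambda(t,w_t)=0\text{ on }[s,T]\text{ for all }k .
\end{equation}
Otherwise the continuous path $A_t=(X_k\Lambda(t,w_t))_k$ satisfies $|A_t-e|\le\eta|e|$ on some rational interval, for some rational $e\ne0$. By \eqref{eq:first}, Lemma \ref{lem:low} then applies with $f=\tilde f=0$ and exponent $1$. Its conclusion is false, which proves the claim.

Let $\chi\in L^1(\pi)$ have mean zero and norm at most one, and put $\Theta=\int q\,\chi\,d\pi$. Flatness gives $X_k\Theta(t,w_t)=0$. By \eqref{eq:vanish} and induction, $X_I\Theta(t,w_t)=0$ for every nonempty word $I$. Hence \eqref{eq:full} yields $|\Theta(u,w_u)-\Theta(t,w_t)|\le C|u-t|$, with $C$ independent of $\chi$. Taking the supremum over $\chi$, we obtain
\[
\osc\big(q(u,w_u,\cdot)-q(t,w_t,\cdot)\big)\le C|u-t| .
\]
By Lemma \ref{lem:gibbs}, the optimal control $g^{\ga^*}$ is Lipschitz for $W_2$. It therefore lies in $\cV^{\ep,L}$ for large $L$. This completes the proof of (1).

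\emph{Step 3: Lower bounds.} Suppose that $(s,y)$ is not flat, that $\ep\ge H$, and that the lower bound fails. Then there are $L_n\to\infty$ and $\ga^n\in\cV^{\ep,L_n}$ such that
\begin{equation}\label{eq:contra}
V(s,y)-J_{s,y}(\ga^n)\le
\begin{cases}
n^{-1}L_n^{-2H/(\ep-H)}&\text{if }\ep>H,\\
e^{-nL_n^2}&\text{if }\ep=H.
\end{cases}
\end{equation}
By Proposition \ref{prop:loss}, we may assume that $w^n=w^{\ga^n}$ converges uniformly to $w=w^{\ga^*}$, with $\ga^*$ optimal. Since the point is not flat, $X_kq(t_0,w_{t_0},\cdot)$ is not almost everywhere constant for some $t_0$ and $k$. Bounded Lipschitz functions are dense in $L^2(g(t_0,w_{t_0}))$. So one of them, say $\chi$, has nonzero covariance with $X_kq(t_0,w_{t_0},\cdot)$ under this measure.

The function $\Psi(t,w)=\int\chi\,dg(t,w)$ satisfies the assumptions of Lemma \ref{lem:taylor}, and
\[
X_k\Psi(t,w)=\la^{-1}\operatorname{Cov}_{g(t,w)}\big(\chi,X_kq(t,w,\cdot)\big).
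\]
Define
\[
f^n_t=\Psi(t,w^n_t),\qquad\tilde f^n_t=\int\chi\,d\ga^n_t,\qquad A^n_t=\big(X_k\Psi(t,w^n_t)\big)_{k\le d}.
\]
The paths $A^n$ converge uniformly to a continuous path which is nonzero at $t_0$. Hence there are a rational interval $I\subset[s,T]$ and a rational $e\ne0$ such that $|A^n_t-e|\le\eta|e|$ on $I$ for all large $n$. Also $|\delta\tilde f^n_{tu}|\le\operatorname{Lip}(\chi)L_n|u-t|^\ep$. In view of \eqref{eq:first}, Lemma \ref{lem:low} applies to $(f^n,\tilde f^n,A^n)$ with constants independent of $n$.

On the other hand, Pinsker's inequality and \eqref{eq:loss} give
\[
\int_I|f^n-\tilde f^n|^2\,dt\le C\int_s^T\KL(\ga^n_t|g^{\ga^n}_t)\,dt\le C\big(V(s,y)-J_{s,y}(\ga^n)\big).
\]
For large $n$, this and \eqref{eq:contra} contradict Lemma \ref{lem:low}.

\emph{Step 4: Conclusion.} The function $D$ is nonincreasing. In cases (2) and (3) it is therefore positive for every $L$. The last assertion of the theorem follows from Proposition \ref{prop:hjb}.
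\end{proof}

\begin{remark}
Both alternatives occur. Suppose that $\si$ is constant, and that each of $b$ and $r$ is the sum of a function of $(t,x)$ and a function of $(t,a)$. Then all points are flat by \eqref{eq:D}.

In contrast, take $m=d=1$, $\si=1$, $b=a$ and $r=a\sin x$, with $\pi$ uniform on $[-1,1]$. Then $X_1q=a\cos x$, so flatness would force $x$ to be constant. This is impossible, because $x-\zeta$ is Lipschitz and $\zeta$ is not Lipschitz on any interval. Hence no point is flat. Letting $H$ decrease to $\al$ in this example shows that the exponent $2\al/(\ep-\al)$ of Theorem \ref{thm:ent} cannot be increased.
\end{remark}

\end{document}
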